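# SION'S MINIMAX THEOREM ON NONRECTANGULAR SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be a subset of a product of two normed spaces, with compact convex sections. We ask when every function on $M$ that satisfies Sion's hypotheses has a saddle point with respect to $M$. We prove that this is so if $M$ contains none of three configurations, called dominoes, zigzags and vortices. Conversely, each of them yields a counterexample on a *part* of $M$, that is, a subset with compact convex sections which never contains exactly three corners of a rectangle of $M$. This characterizes the sets such that Sion's theorem holds on all their parts. In two cases no passage to parts is needed, provided that any two points can be joined by changing one variable at a time. On a compact convex set, the theorem holds if and only if the sections are nested and there is no vortex; thus it is true on a disc and false on a tilted ellipse. All matrix games with a given pattern of allowed cells have a mixed saddle point if and only if the pattern is a distance-hereditary graph.

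*2020 Mathematics Subject Classification.* Primary 49J35; Secondary 91A05, 52A30, 05C75.

*Key words and phrases.* Saddle point with respect to a set, Sion's theorem, biconvex set, shared constraint, distance-hereditary graph.

## 1. Introduction

Let $M$ be a nonempty subset of a product $X\times Y$, with sections
$$M_x=\{y:(x,y)\in M\},\qquad M^y=\{x:(x,y)\in M\},$$
and let $F:M\to\mathbb R$. A point $(a,b)\in M$ is a *saddle point of $F$ with respect to $M$* if
$$F(a,y)\le F(a,b)\le F(x,b)\quad\text{for all } y\in M_a,\ x\in M^b. \tag{1.1}$$
These points are the equilibria of the zero-sum game in which the first player pays $F(x,y)$ to the second and the pairs outside $M$ are forbidden.

When $M$ is a rectangle $A\times B$, existence is classical. Von Neumann [11] treated bilinear functions on simplices, and H. Kneser [10] and K. Fan [8] treated convex-concave functions. M. Sion [16] showed that, on compact convex sets, it suffices that $F$ be lower semicontinuous and quasi-convex in $x$, and upper semicontinuous and quasi-concave in $y$. See H. Tuy [17] for later developments. In their paper on saddle points for moving cones, D. I. Duca and E. Duca [6] observe that this work has concentrated on convexity and compactness, and that functions defined on a proper subset of the product have received less attention.

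Several sufficient conditions are known for that case. D. I. Duca and L. Lupşa [7] gave an existence theorem for saddle points with respect to a set. Games with forbidden situations were studied by N. N. Vorob'ev and I. V. Romanovskii [18] and by S. A. Orlovskii [12], [13]. W. Połowczuk and T. Radzik [14] treated bimatrix games with forbidden cells under discrete concavity assumptions. For general games, G. Debreu [5] allowed continuously varying constraints and J. B. Rosen [15] a jointly convex constraint; see [4] for quasi-convex losses. Sets with convex sections are studied under a constraint qualification in [9]. These theorems on general games ask more continuity of the payoffs than Sion does. We know of no earlier description of the sets on which his theorem remains true.

In this paper we give such a description, in hereditary form, for sets with compact convex sections in normed spaces (Theorem 4.5). There are three obstructions. Two are combinatorial and the third involves a limit. Their absence guarantees a saddle point (Theorem 4.4), with no convexity of $M$, no continuity of its sections and no joint continuity of $F$.

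For two classes of sets, under a connectedness assumption, we decide the question on $M$ itself. These are the compact convex sets (Theorem 4.7) and the matrix games with forbidden cells (Theorem 4.9). It follows that Sion's hypotheses on $F$ cannot in general be combined with Rosen's hypothesis on $M$. The counterexamples showing this are defined on $M$ only and may be discontinuous, as Sion's hypotheses permit.

Section 2 states the problem. Section 3 defines the obstructions and studies the games played on the maximal rectangles of $M$. Section 4 proves the necessary conditions, the existence theorem and the applications.

## 2. Problem formulation

Throughout, $X$ and $Y$ are real normed spaces.

**Definition 2.1.** A nonempty set $M\subseteq X\times Y$ is *admissible* if all its sections are compact and convex. A function $F:M\to\mathbb R$ is a *Sion function* if each $F(\cdot,y)$ is lower semicontinuous and quasi-convex on $M^y$, and each $F(x,\cdot)$ is upper semicontinuous and quasi-concave on $M_x$. The set $M$ has the *Sion property* if every Sion function on $M$ has a saddle point in the sense of (1.1).

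Points $x$ with $M_x\ne\emptyset$ are called *rows*, and points $y$ with $M^y\neq\emptyset$ are called *columns*. They are the vertices of a bipartite graph, in which $x$ and $y$ are *adjacent*, written $x\sim y$ or $y\sim x$, if $(x,y)\in M$. We say that $M$ is *linked* if this graph is connected. When a vertex $z$ may be of either kind, we denote its section by $\Gamma(z)$.

For a Sion function put
$$\varphi(x)=\max_{y\in M_x}F(x,y),\qquad \psi(y)=\min_{x\in M^y}F(x,y).$$
A point $(x,y)\in M$ is a saddle point if and only if $\varphi(x)\le\psi(y)$. Every statement has a *dual*, obtained by exchanging $X$ with $Y$ and $F$ with $-F$.

A point that is alone in its row and in its column is a saddle point of every function, whatever the rest of $M$ may be. A general description by obstructions must therefore refer to subsets.

**Definition 2.2.** An admissible set $N\subseteq M$ is a *part* of $M$ if
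$$(x,y),\ (x',y),\ (x,y')\in N\ \text{ and }\ (x',y')\in M\quad\text{imply}\quad (x',y')\in N.$$

For example, every admissible set of the form $M\cap(A\times B)$ is a part of $M$. Our problem is to find the admissible sets all of whose parts have the Sion property.

## 3. Definitions and preliminary results

In this section $M$ is admissible.

**Definition 3.1.** A *domino* consists of rows $x_0,x_1,x_2$ and columns $y_0,y_1,y_2$ such that $x_1\not\sim y_2$, $x_2\not\sim y_1$, and the other seven pairs are adjacent.

A *zigzag* is an infinite sequence of vertices $z_0,z_1,\dots$ with $z_j\sim z_{j+1}$ and $z_j\not\sim z_{j+3}$ for all $j$. It may be periodic.

**Definition 3.2.** A *ladder* consists of rows $(x_n)_{n\ge1}$ and columns $(y_n)_{n\geq1}$ such that $x_k\sim y_n$ for $k\ge n$, and no point of $\operatorname{conv}\{x_1,\dots,x_n\}$ is adjacent to $y_{n+1}$.

A *vortex* consists of a row $x_0$, a nonempty compact convex set $K\subseteq M_{x_0}$ and a family of ladders such that:

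i) the columns $y_n$ of each ladder are adjacent to $x_0$, and $\operatorname{dist}(y_n,K)\to0$;

ii) no row of one ladder is adjacent to a column of another;

iii) every point of $K$ is adjacent to a row of some ladder.

The dual configuration is also called a vortex.

Informally, the players can follow a ladder all the way to $K$ and then start again. Example 4.8 shows a vortex with a single ladder.

**Lemma 3.3.** *Assume that $M$ has no domino.*

a) *For vertices $z,z',z''$ of the same kind, the sets $\Gamma(z)\cap\Gamma(z')$ and $\Gamma(z)\cap\Gamma(z'')$ are disjoint or comparable by inclusion.*

b) *No vertex is adjacent to three terms $z_j,z_{j+2},z_{j+4}$ of a zigzag.*

*Proof.* a) A common point and a point from each difference would form a domino with $z,z',z''$.

b) Such a vertex would form a domino with $z_j,\dots,z_{j+4}$. □

We use Sion's theorem in the following form.

**Theorem 3.4** (Sion [16]). *If $A$ and $B$ are nonempty, compact and convex, then $A\times B$ has the Sion property.*

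For the rest of this section, **$M$ has no domino and no vortex, and $F$ is a Sion function on $M$.**

Let $(A_s\times B_s)_{s\in L}$ be the maximal nonempty rectangles contained in $M$. Their sides
$$A_s=\bigcap_{y\in B_s}M^y,\qquad B_s=\bigcap_{x\in A_s}M_x$$
are compact and convex. Write $s\le t$ if $A_s\subseteq A_t$, or equivalently $B_t\subseteq B_s$.

A family with $\bigcap A_s\ne\emptyset$ has an infimum, whose first side is this intersection. Dually, a family with $\bigcap B_s\neq\emptyset$ has a supremum. By compactness, every nonempty chain has both. For a column $y$, define $\beta(y)\in L$ by $A_{\beta(y)}=M^y$. Then $y\in B_s$ if and only if $s\le\beta(y)$.

*Every order interval $[s,t]$ is a chain.* For finite graphs this is known; see [1] and [2, Lemma 1]. The same argument applies here. If $u,u'\in[s,t]$ were incomparable, there would be nonadjacent pairs $(x_1,y_2)\in A_u\times B_{u'}$ and $(x_2,y_1)\in A_{u'}\times B_u$. With any $x_0\in A_s$ and $y_0\in B_t$ they would form a domino.

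By Theorem 3.4, the game on $A_s\times B_s$ has a value $v(s)$ and nonempty compact convex sets of optimal strategies
$$P_s=\{x\in A_s:F(x,\cdot)\le v(s)\text{ on }B_s\},\qquad Q_s=\{y\in B_s:F(\cdot,y)\ge v(s)\text{ on }A_s\}.$$
The function $v$ is nonincreasing. Call $s$ *upper stable* if $\psi(y)\ge v(s)$ for some $y\in B_s$, and *lower stable* if $\varphi(x)\le v(s)$ for some $x\in A_s$. If some $s$ has both properties, then $F$ has a saddle point with respect to $M$.

**Lemma 3.5.** *Let $C\subseteq L$ be a chain with supremum $t$, and assume that $P_t$ meets $A_c$ for some $c\in C$. Then $v(t)=\inf_C v$, and every neighborhood of $P_t$ contains $P_u$ for all sufficiently large $u\in C$.*

*Proof.* Put $v^*=\inf_Cv\ge v(t)$. The sets $\{y\in B_u:F(\cdot,y)\ge v^*\text{ on }A_u\}$, $u\in C$, are nonempty, compact and decreasing. So they have a common point $y$, which lies in $B_t$. For $x\in P_t\cap A_c$ we get $v^*\le F(x,y)\le v(t)$.

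It follows that the compact sets $\{x\in A_t:F(x,\cdot)\le v(u)\text{ on }B_t\}$, $u\in C$, decrease to $P_t$. The set with index $u$ contains $P_u$, which gives the second assertion. □

**Definition 3.6.** Let $s<t$. The interval $[s,t]$ *returns to $s$* if:

(R1) some convex set $W\subseteq A_t\setminus A_s$ meets $A_u$ for every $u\in\,]s,t]$;

(R2) for every $u\in\,]s,t]$ and $\varepsilon>0$ there are $u'\in\,]s,u[$ and $z\in B_{u'}\setminus B_u$ with $\operatorname{dist}(z,Q_s)<\varepsilon$.

It is an *exit from $s$* if it does not return to $s$ and $Q_s$ meets $B_u$ for some $u\in\,]s,t]$. The notions *returns to $t$* and *exit from $t$* are dual: reverse the order, and exchange $A$ with $B$ and $Q$ with $P$.

These notions are *local*: if $s<t'\le t$, then $[s,t]$ is an exit from $s$ exactly when $[s,t']$ is.

**Lemma 3.7.** *If $s$ is not upper stable, there is $y\in Q_s$ such that $[s,\beta(y)]$ is an exit from $s$.*

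*Proof.* Every $y\in Q_s$ has $\beta(y)>s$, since otherwise $\psi(y)\geq v(s)$. Suppose that all the intervals $[s,\beta(y)]$, $y\in Q_s$, return to $s$. We construct a vortex with $K=Q_s$ and any $x_0\in A_s$.

Fix $y\in K$, put $t=\beta(y)$, and take $W$ from (R1). By (R2), the chain $]s,t]$ has no least element, so its infimum is $s$. Since $A_t\setminus A_s$ is a Lindelöf space, there are $u_n\in\,]s,t]$ with $\bigcap_nA_{u_n}=A_s$.

Put $y_1=y$. Suppose that $y_n\in B_s$ has been chosen with $w_n:=t\wedge\beta(y_n)>s$, and take $x_n\in W\cap A_{w_n}$. The compact set $\operatorname{conv}\{x_1,\dots,x_n\}\subseteq W$ misses $A_s$. Hence it misses $A_u$ for some $u>s$ with $u\le w_n$ and $u\le u_n$. By (R2) there is $y_{n+1}\in B_s$ with
$$s<w_{n+1}<u,\qquad \operatorname{dist}(y_{n+1},K)<1/n.$$
Since $A_t\cap M^{y_n}=A_{w_n}$, we obtain a ladder satisfying i), and $\inf_n w_n=s$.

For columns with $\beta(z),\beta(z')>s$, write $z\equiv z'$ if $\beta(z)\wedge\beta(z')>s$. This means that they have a common neighbor outside $A_s$. It is an equivalence relation, because intervals are chains. For each class that meets $K$, keep the ladder of one of its points $y\in K$.

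The columns of this ladder are equivalent to $y$. Its rows lie in $M^y\setminus A_s$, so they are adjacent to no column of another class. This gives ii). If $y'\equiv y$, then $w_n\le\beta(y')$ for large $n$, so $x_n\sim y'$. This gives iii), and we have a vortex, contrary to our assumption. □

**Lemma 3.8.** *If $s$ is not upper stable, there is $t>s$ such that $[s,t]$ is an exit from $s$, $v(t)<v(s)$, and $P_t\cap A_u=\emptyset$ for all $u\in[s,t[$.*

*Proof.* Take $y$ from Lemma 3.7 and put $\omega=\beta(y)$.

*Case 1: $v(u)<v(s)$ for all $u\in\,]s,\omega]$.* The convex set
$$W=\{x\in A_\omega:F(x,y)<v(s)\}$$
misses $A_s$ and contains $P_u$ for all these $u$. If $]s,\omega]$ has a least element, that element is the required $t$.

Otherwise the infimum of $]s,\omega]$ is $s$. Since (R1) holds, (R2) fails for some $b\in\,]s,\omega]$ and $\varepsilon>0$. The dual of Lemma 3.5 applies to the chain $]s,\omega]$, because $y\in Q_s\cap B_\omega$. It gives $c\in\,]s,b[$ such that $Q_u$ lies in the open $\varepsilon$-neighborhood of $Q_s$ for all $u\in\,]s,c]$. By the choice of $b$, we have $Q_u\subseteq B_b$ for these $u$.

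Consequently the lower semicontinuous function $\Phi(x)=\max_{z\in B_b}F(x,z)$, $x\in A_b$, satisfies
$$\min_{A_u}\Phi=v(u)\quad\text{and}\quad \Phi=v(u)\text{ on }P_u,\qquad u\in\,]s,c]. \tag{3.1}$$
The set $E=\{x\in A_c:\Phi(x)\le v(c)\}$ is nonempty, compact and contained in $W$. By compactness there is a least $t\in[s,c]$ with $A_t\cap E\neq\emptyset$, and $t>s$. By (3.1), $v(t)=v(c)$ and $P_t\subseteq E$. So $t$ has the required properties.

*Case 2: $v(u_0)=v(s)$ for some $u_0\in\,]s,\omega]$.* Let $C$ be a maximal chain in $\{u\ge u_0:v(u)=v(s)\}$, and let $r=\sup C$. By locality, $[s,t]$ is an exit from $s$ for every $t\ge r$.

If $v(r)<v(s)$, take $t=r$. Each $u\in[s,r[$ lies below an element of $C$, so $P_r\cap A_u=\emptyset$ by Lemma 3.5.

If $v(r)=v(s)$, then $r$ is not upper stable, and $v(u)<v(r)$ for all $u>r$ by the maximality of $C$. Case 1, applied to $r$, gives the required $t$. □

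**Lemma 3.9.** *If $s$ is not upper stable, there is an upper stable $t>s$ such that $[s,t]$ is an exit from $s$ but not an exit from $t$.*

*Proof.* Let $t_0$ be given by Lemma 3.8, and put
$$T=\{t\ge t_0:[s,t]\text{ is not an exit from }t\}.$$
Then $t_0\in T$, and $[s,t]$ is an exit from $s$ for each $t\in T$. Write $t\prec t'$ if $t<t'$ and $v(t')<v(t)$. By Lemma 3.8, a $\prec$-maximal element of $T$ is upper stable. We obtain one from Zorn's lemma.

Let $C\subseteq T$ be a nonempty $\prec$-chain with no greatest element, and let $t$ be its supremum in $L$. Every $u\in[s,t[$ lies strictly below an element of $C$, so $u\prec t$. It remains to show that $t\in T$.

Suppose that $[s,t]$ is an exit from $t$. Then there are $c\in C$ and $x^*\in P_t\cap A_c$. The convex set $\{y\in B_c:F(x^*,y)>v(t)\}$ misses $B_t$ and contains $Q_u$ for all $u\in[c,t[$. Hence the dual of (R1) holds.

Let $u\in[s,t[$ and $\varepsilon>0$. By Lemma 3.5 there is $u'\in C$, $u'>u$, such that $P_{u'}$ lies in the open $\varepsilon$-neighborhood of $P_t$. Since $u'\in T$, either $P_{u'}$ misses $A_u$, or $[s,u']$ returns to $u'$. In both cases $A_{u'}\setminus A_u$ contains points arbitrarily close to the compact set $P_{u'}$. It therefore contains a point at distance less than $\varepsilon$ from $P_t$. This is the dual of (R2). So $[s,t]$ returns to $t$, a contradiction. □

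## 4. Main results

We first show that each of the three configurations is an obstruction.

**Theorem 4.1.** *If an admissible set $M$ contains a domino, there are compact convex sets $A$ and $B$ such that $N=M\cap(A\times B)$ projects onto $A$ and onto $B$, and carries a bounded Sion function without saddle points.*

*Proof.* Given a domino, put $A=\operatorname{conv}\{x_0,x_1,x_2\}$ and $B=\operatorname{conv}\{y_0,y_1,y_2\}$. Then $N^{y_0}=A$ and $N_{x_0}=B$. Put
$$E=[x_0,x_1]\cup[x_0,x_2],\qquad E'=[y_0,y_1]\cup[y_0,y_2].$$
Define $G$ on $N$ by
$$G=\begin{cases}-1&\text{on }\{x_1\}\times(N_{x_1}\setminus N_{x_2})\ \text{ and on }\ \{x_2\}\times(N_{x_2}\setminus\{y_2\}),\\ \ \ 1&\text{on }(N^{y_2}\setminus N^{y_1})\times\{y_2\}\ \text{ and on }\ (N^{y_1}\setminus\{x_1\})\times\{y_1\},\\ \ \ 0&\text{elsewhere.}\end{cases}$$
Row $x_1$ is $0$ on $N_{x_1}\cap N_{x_2}$ and $-1$ elsewhere. Row $x_2$ is $1$ at $y_2$ and $-1$ elsewhere. Every other row vanishes except for at most one value $1$. The columns are dual to the rows, with the indices $1$ and $2$ exchanged. Hence $G$ is a Sion function.

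Every row in $E\setminus\{x_1\}$ contains the value $1$, while every column contains a nonpositive value in row $x_0$ or $x_1$. Row $x_1$ contains the value $0$, while every column adjacent to it contains $-1$ in row $x_1$ or $x_2$. Together with the dual statements, this gives:

(∗) A function that agrees with $G$ whenever $x\in E$ or $y\in E'$ has no saddle point with $x\in E$ or $y\in E'$.

Call a domino *flat* if $x_0\in[x_1,x_2]$ or $y_0\in[y_1,y_2]$. For a flat domino, $A=E$ or $B=E'$, and $G$ is the required function.

Assume now that $M$ has no flat domino. Then $A$ and $B$ are nondegenerate triangles; for instance, $x_1\in[x_0,x_2]$ would give $x_1\sim y_2$. Replace $x_0$ by a point of $N^{y_1}\cap N^{y_2}$ whose barycentric coordinate at $x_0$ is least. This gives a new domino, for which
$$N^{y_1}\cap N^{y_2}=\{x_0\}. \tag{4.1}$$

*We claim that no $y\in B\setminus E'$ is adjacent both to a point $a_1\in\,]x_0,x_1]$ and to a point $a_2\in\,]x_0,x_2]$.* Suppose otherwise, and put $H=N_{a_1}\cap N_{a_2}$. By (4.1), $a_1\not\sim y_2$ and $a_2\not\sim y_1$. So $H\cap[y_0,y_i]=[y_0,e_i]$ with $e_i\ne y_i$. It suffices to find $z_i\in\,]e_i,y_i]$ and $z_0\in H\cap[z_1,z_2]$, for then $x_0,a_1,a_2$ and $z_0,z_1,z_2$ form a flat domino.

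If $e_2=y_0$, take $z_0=y$ and $z_1=y_1$; the line through these two points meets $]y_0,y_2]$. The case $e_1=y_0$ is symmetric. In the remaining case, the segments $[e_1,y_2]\subseteq N_{a_2}$ and $[e_2,y_1]\subseteq N_{a_1}$ cross at a point $z_0\in H$. It is a convex combination of $e_1,y_1,e_2,y_2$ with positive coefficients, so it lies on a suitable segment $[z_1,z_2]$. The claim follows.

For $c\in[0,1]$ let
$$T_c=\operatorname{conv}\{y_1,\ y_2,\ (1-c)y_0+\tfrac c2(y_1+y_2)\},\qquad w(y)=\max\{c:y\in T_c\}.$$
The function $w$ is upper semicontinuous and quasi-concave on $B$. It equals $1$ at $y_1$ and $y_2$, vanishes on the rest of $E'$, and is positive off $E'$. Define
$$F(x,y)=G(x,y)\ \text{ if }x\in E,\qquad F(x,y)=w(y)\ \text{ if }x\notin E.$$
All rows are upper semicontinuous and quasi-concave. By (4.1), $F=G$ on the columns in $E'$. For $y\notin E'$, the claim shows that $E\cap N^y$ is a closed segment. On this segment $F(\cdot,y)$ vanishes except for at most one value $-1$, and off it $F(\cdot,y)$ is a positive constant. Thus $F$ is a Sion function.

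If $x\notin E$ and $y\notin E'$, then $F(x,y)>0=F(x_0,y)$. Together with (∗), this excludes all saddle points. □

**Theorem 4.2.** *If an admissible set $M$ contains a zigzag and no domino, then some part of $M$ lacks the Sion property.*

*Proof.* If there are periodic zigzags, choose one with the least period $p$ and read its indices modulo $p$. Necessarily $p$ is even and $p\ge6$. Otherwise take any zigzag, put $p=\infty$, and ignore negative indices below. For a vertex $z$ let $I(z)=\{j:z\sim z_j\}$.

*Each nonempty $I(z)$ has the form $\{j\}$ or $\{j,j+2\}$.* Suppose that some $z$ is adjacent to $z_j$ and $z_{j+d}$ with $4\le d\le p-4$, and choose $z,j,d$ with $d$ least. Then
$$z\not\sim z_{j+2},\qquad z\not\sim z_{j+d-2},\qquad z_{j+1}\not\sim z_{j+d},\qquad z_{j+d-1}\not\sim z_j.$$
For $d=4$ this follows from Lemma 3.3 b) and the definition of a zigzag. For $d\ge6$ it follows from the minimality of $d$. So repeating $z,z_j,\dots,z_{j+d}$ gives a zigzag of period $d+2<p$, which is impossible. Hence distinct elements of $I(z)$ differ by $\pm2$, and Lemma 3.3 b) excludes three elements.

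Let $N$ consist of the pairs $(x,y)\in M$ for which an index in $I(x)$ and an index in $I(y)$ are consecutive. If $i\in I(z)$, the two sets $\Gamma(z)\cap\Gamma(z_{i\pm1})$ are comparable, by Lemma 3.3 a). If $I(z)=\{j-1,j+1\}$, then $\Gamma(z)\cap\Gamma(z_j)$ contains both sets $\Gamma(z)\cap\Gamma(z_{j\pm2})$, because it contains $z_{j\mp1}\notin\Gamma(z_{j\pm2})$.

So whenever $I(z)\neq\emptyset$, the section of $N$ at $z$ equals $\Gamma(z)\cap\Gamma(z_{m(z)})$, for an index $m(z)$ that is consecutive to every element of $I(z)$. In particular $N$ is admissible. If $(x,y),(x',y),(x,y')\in N$, then $m(y)\in I(x)\cap I(x')$ and $m(x)\in I(y')$. These two indices are therefore consecutive, and $N$ is a part of $M$.

For a vertex $z$ of $N$ put $\sigma(z)=z_j$, where $j\in I(z)$ and $j+2\notin I(z)$. Then $z$ and $\sigma(z)$ are adjacent in $N$, and $\sigma(z_j)=z_{j+1}$. Since $z_{j+2}\ne z_j$, we never have $\sigma(\sigma(z))=z$. We may therefore define
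$$F(x,\sigma(x))=1,\qquad F(\sigma(y),y)=-1,\qquad F=0\ \text{ elsewhere on }N.$$
A row outside the zigzag vanishes except for one value $1$. In a row $z_j$, the sets $\{F\ge1\}$ and $\{F\ge0\}$ are $\{z_{j+1}\}$ and $\Gamma(z_j)\cap\Gamma(z_{j+2})$. The columns are dual. Thus $F$ is a Sion function with $\varphi\equiv1$ and $\psi\equiv-1$. □

**Theorem 4.3.** *Let an admissible set $M$ contain no domino, and let $x_0$ and $K$ belong to a vortex as in Definition 3.2. Put $A=\{x:M_x\cap K\ne\emptyset\}$ and $B=M_{x_0}$. Then $N=M\cap(A\times B)$ is admissible, projects onto $A$ and onto $B$, and carries a bounded Sion function without saddle points.*

*Proof.* The assertion on projections holds because $x_0\in A$ and $K\subseteq B$. Put $S_x=M_x\cap B$. By Lemma 3.3 a), two of these sets are disjoint or comparable. For $y\in B$, the nonempty compact sets $S_x\cap K$, $x\in N^y$, are therefore nested and have a common point $k$. Hence $N^y=M^y\cap M^k$, and $N$ is admissible.

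Along a ladder the sets $S_{x_n}$ increase strictly. After discarding some ladders, and finitely many initial terms of each of the others, we may assume that $S_{x_1}$ meets $K$ for every ladder. Then $D_n=\operatorname{conv}\{x_1,\dots,x_n\}$ is contained in $A$. Comparability also gives
$$x\sim y_n,\quad x\not\sim y_{n+1}\quad\Longrightarrow\quad S_x\subseteq S_{x_{n+1}}. \tag{4.2}$$
In this situation $n$ is the last index with $x\sim y_n$. Every $x\in\bigcup_m D_m$ has such an index.

By ii), the sets $S_{x_n}$ of different ladders are incomparable, and hence disjoint. So, by (4.2), each $N^y$ meets the sets $D_n$ of at most one ladder.

For each ladder choose numbers $\varepsilon_n$ decreasing strictly to $0$, with $\varepsilon_{n+2}\ge\operatorname{dist}(y_n,K)$. Put $f=-\varepsilon_n$ on $D_n\setminus D_{n-1}$, where $D_0=\emptyset$, and put $f=0$ on the remaining rows. Then
$$F_0(x,y)=\min\{f(x),\,-\operatorname{dist}(y,K)\}$$
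is a Sion function on $N$. As $B$ is compact, the $\varepsilon_n$ can be chosen with a common bound, so that $F_0$ is bounded. For every ladder and every $n$ put
$$F(x,y_n)=\max\{F_0(x,y_n),\,-\varepsilon_{n+2}\}\quad\text{if }x\not\sim y_{n+1},$$
and put $F=F_0$ elsewhere.

In column $y_n$, each sublevel set is either unchanged or intersected with $M^{y_{n+1}}$. A row $x$ changes at $y_n$ only if $f(x)<-\varepsilon_{n+2}$. Then $y_n$ is already a maximum point of $F_0(x,\cdot)$, and by (4.2) no other entry of that row changes. Hence $F$ is a Sion function.

Let $(x,y)\in N$. We have $\psi(y)<0$: this is clear if $y\notin K$, and it follows from iii) if $y\in K$. If $f(x)=0$, then $\varphi(x)=0>\psi(y)$. If $f(x)<0$, take the index $n$ of (4.2) in the ladder of $x$. Then $y\sim x_{n+1}$ and $y\ne y_{n+1}$, so
$$\psi(y)\le F_0(x_{n+1},y)\le-\varepsilon_{n+1}<-\varepsilon_{n+2}\le F(x,y_n)\le\varphi(x).$$
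In neither case is $(x,y)$ a saddle point. □

We come to the existence theorem.

**Theorem 4.4.** *Let $X$ and $Y$ be normed spaces, $M\subseteq X\times Y$ a nonempty set and $F:M\to\mathbb R$ a function such that:*

i) *all sections of $M$ are compact and convex;*

ii) *$M$ contains no domino, no zigzag and no vortex;*

iii) *$F$ is lower semicontinuous and quasi-convex in $x$, and upper semicontinuous and quasi-concave in $y$.*

*Then $F$ has a saddle point with respect to $M$.*

*Proof.* Suppose not. Then no element of $L$ is both upper and lower stable. By the dual of Lemma 3.9, a lower stable element $s_0$ exists. Applying Lemma 3.9 and its dual alternately, we obtain
$$s_0<t_0>s_1<t_1>s_2<\cdots.$$
Here $[s_i,t_i]$ is an exit from $s_i$ but not from $t_i$, while $[s_{i+1},t_i]$ is an exit from $t_i$ but not from $s_{i+1}$. Being an exit is a local property, so two successive intervals share only their common endpoint. Hence
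$$s_i\vee s_{i+1}=t_i,\qquad t_i\wedge t_{i+1}=s_{i+1}. \tag{4.3}$$

Choose $x_i\in A_{s_i}$ and $y_i\in B_{t_i}$. Then $x_i\sim y_i\sim x_{i+1}$. Suppose that $x_i\sim y_{i+1}$, and put $u=t_i\wedge\beta(y_{i+1})$, so that $x_i\in A_u$. Both $u$ and $t_{i+1}$ lie in the chain $[s_{i+1},\beta(y_{i+1})]$, and their infimum is $s_{i+1}<t_{i+1}$. Thus $u=s_{i+1}$, and $x_i\in A_{s_i}\cap A_{s_{i+1}}$.

So $s_i$ and $s_{i+1}$ have a common lower bound as well as a common upper bound. They are therefore comparable, which contradicts (4.3). Hence $x_i\not\sim y_{i+1}$. Dually, $y_i\not\sim x_{i+2}$. But then $x_0,y_0,x_1,y_1,\dots$ is a zigzag, contrary to ii). □

**Theorem 4.5.** *For an admissible set $M$ the following are equivalent:*

a) *every part of $M$ has the Sion property;*

b) *$M$ contains no domino, no zigzag and no vortex.*

*Proof.* Theorems 4.1–4.3 and duality show that a) implies b).

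Assume b), and let $N$ be a part of $M$. In each of the three configurations, every pair required to be nonadjacent is joined by a path of length three. In a vortex the path is $x\sim y_1\sim x_0\sim y$, where $y_1$ is the first column of the ladder to which $x$ belongs, as a row or as a convex combination of rows. By Definition 2.2, such a pair that is nonadjacent in $N$ is nonadjacent in $M$. So $N$ also satisfies b), and Theorem 4.4 applies to it. □

Call $M$ *nested* if the sets $M_x$ are totally ordered by inclusion. This holds if and only if the sets $M^y$ are. A nested set has no domino and no zigzag, and a vortex in it can have only one ladder. Our first application is a minimax theorem under a shared budget, with no constraint qualification.

**Corollary 4.6.** *Let $A$ and $B$ be compact and convex, and let $g:A\to\mathbb R$ and $h:B\to\mathbb R$ be continuous and quasi-convex. If*
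$$M=\{(x,y)\in A\times B:g(x)+h(y)\le0\}$$
*is nonempty, then it has the Sion property.*

*Proof.* The set $M$ is admissible and nested. Along a ladder, $h(y_n)\le-g(x_n)<h(y_{n+1})$. So a cluster point of $(y_n)$ is adjacent to no $x_n$. In a vortex such a cluster point would exist and belong to $K$, contrary to iii). The dual case is symmetric, and Theorem 4.4 applies. □

**Theorem 4.7.** *A linked compact convex set $M\subseteq X\times Y$ has the Sion property if and only if it is nested and has no vortex. A linked convex polytope has the Sion property if and only if it is nested.*

*Proof.* In the first statement, sufficiency follows from Theorem 4.4.

Suppose that $M$ is not nested. Then its graph has two disjoint edges with no edge between them. Together with a shortest path joining them, they form an induced path with at least five vertices. So, up to duality, there are rows $x_1,x_2$ whose sections are incomparable and have a common point $y_0$.

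Put $x_0=(x_1+x_2)/2$. Take $q\in M_{x_1}\setminus M_{x_2}$, and let $z$ be a point of $M_{x_1}\cap M_{x_2}$ nearest to $q$. Then $y_1=(q+z)/2$ is adjacent to $x_1$ and, by the convexity of $M$, to $x_0$. It is not adjacent to $x_2$. Define $y_2$ symmetrically. We have obtained a domino.

Thus, if $M$ is not nested or has a vortex, Theorem 4.1 or Theorem 4.3 applies, possibly in dual form. It gives a Sion function $F$ without saddle points on a set $M\cap(A_0\times B_0)$ whose projections are $A_0$ and $B_0$. These sets are compact and convex, and $|F|<c$ for some constant $c$. Put
$$A_{n+1}=\{x:M_x\cap B_n\ne\emptyset\},\qquad B_{n+1}=\{y:M^y\cap A_{n+1}\neq\emptyset\}.$$
These compact convex sets increase, and they exhaust the rows and columns because $M$ is linked. Extend $F$ to $M$ by
$$F=c\ \text{ on }(A_{n+1}\setminus A_n)\times B_n,\qquad F=-c\ \text{ on }A_{n+1}\times(B_{n+1}\setminus B_n).$$
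An old row is extended by $-c$. A row in $A_{n+1}\setminus A_n$ equals $c$ on $B_n$ and $-c$ elsewhere. The columns behave in the same way with opposite signs, so the extension is a Sion function. Each entry $c$ has a smaller entry in its column, and each entry $-c$ has a larger entry in its row. Hence there is no saddle point.

Finally, let $M$ be a nested polytope. The nonempty sections of a polytope vary continuously in the Hausdorff metric [19]. Along a ladder, $M^{y_n}\subseteq M^{y_{k+1}}$ for $n>k$, and $x_k\notin M^{y_{k+1}}$. So a cluster point of $(y_n)$ is adjacent to no $x_k$. As in Corollary 4.6, there is no vortex. □

**Example 4.8.** a) Let $q$ be a positive definite quadratic form on $\mathbb R^m\times\mathbb R^n$. The ellipsoid $M=\{q\le1\}$ has the Sion property if and only if $q$ has no terms $x_iy_j$.

Sufficiency is Corollary 4.6. For necessity, note that $M$ is linked, since its interior is open and connected and can be entered from each boundary point by changing one variable. Let $Tx$ minimize $q(x,\cdot)$. For $x$ on the boundary of the projection of $M$ we have $M_{\pm x}=\{\pm Tx\}$. So $M$ is nested only if the linear map $T$ vanishes.

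b) The vortex condition cannot be omitted from Theorem 4.7. The set
$$M=\{(x,(\eta_1,\eta_2))\in[0,1]\times[0,1]^2:\eta_1^2\le x\eta_2\}$$
is compact, convex, linked and nested. For $x_n=n/(n+1)$ and $y_n=((n+1)^{-1/2},1/n)$, $n\ge1$, we have $M^{y_n}=[x_n,1]$. This ladder forms a vortex with $x_0=1$ and $K=\{(0,0)\}$. Hence $M$ lacks the Sion property.

We end with von Neumann's setting. Let $I$ and $J$ be finite sets and let $R\subseteq I\times J$ be a nonempty set of *allowed cells*, viewed as a bipartite graph. Let $M(R)$ consist of the pairs $(x,y)$ of probability vectors with $\operatorname{supp}x\times\operatorname{supp}y\subseteq R$. Its sections are faces of simplices, so it is admissible. A *matrix game on $R$* is a function $\sum_{(i,j)\in R}a_{ij}x_iy_j$ on $M(R)$.

**Theorem 4.9.** *If the graph $R$ is connected, the following are equivalent:*

a) *every matrix game on $R$ has a saddle point with respect to $M(R)$;*

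b) *$M(R)$ has the Sion property;*

c) *$R$ has no domino and no chordless cycle of length at least six.*

By H.-J. Bandelt and H. M. Mulder [3], condition c) describes exactly the bipartite distance-hereditary graphs.

*Proof.* Assume c). A domino in $M(R)$ would give one in $R$: choose indices in the supports that witness the two nonadjacencies, and arbitrary indices in the other two supports. There is no vortex, because the sets $S_{x_n}$ in the proof of Theorem 4.3 increase strictly, whereas $M(R)$ has only finitely many sections.

Suppose that $M(R)$ has a zigzag. Replace each of its rows by a pure strategy from its support. By Lemma 3.3 b), the result is again a zigzag once its first term is dropped. Do the same for the columns. We obtain a zigzag $(z_j)$ in the finite graph $R$.

We have $z_j\ne z_{j+2}$, and any other repetition $z_j=z_k$, $j<k$, gives $z_j\sim z_{k-1}$. So there is an edge $z_a\sim z_b$ with $b-a\ge3$. If $b-a$ is least, then $b-a\geq5$ and $z_a,\dots,z_b$ is a chordless cycle, contrary to c). Theorem 4.4 now gives b), and b) implies a).

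Assume that c) fails. We first construct a game on the offending induced subgraph. On a chordless cycle of length at least six, use the entries $1$ and $-1$ alternately. In every allowed pair one strategy is pure, and the best reply to a pure strategy is unique and pure. So a saddle point would be a cell whose entry is both $1$ and $-1$.

On a domino, with rows and columns numbered $0,1,2$, use
$$\begin{pmatrix}0&1&0\\0&-1&*\\-1&*&1\end{pmatrix}.$$
The maximal allowed submatrices and their saddle points are as follows.

| Rows | Columns | Saddle points |
|---|---|---|
| $0,1$ | $0,1$ | $x_1\ge\frac12,\ y_0=1$ |
| $0,1,2$ | $0$ | $x_2=1,\ y_0=1$ |
| $0,2$ | $0,2$ | $x_0=1,\ y_2\ge\frac12$ |
| $0$ | $0,1,2$ | $x_0=1,\ y_1=1$ |

The saddle points of each submatrix are supported in the cyclically next one, and are not saddle points there. So the whole game has none.

Since $R$ is connected, its remaining vertices can be added one at a time while keeping the graph connected. When a row $i$ is added, give it distinct entries larger than all the previous ones. A saddle point $(x,y)$ of the enlarged game must have $x_i>0$. Then no old row is allowed against $y$, so $x_i=1$, and the best reply $y$ is a pure column. But that column is adjacent to an old row, a contradiction. Columns are added dually. Hence a) fails. □

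**Remark 4.10.** The zero-sum assumption is essential. Consider the bimatrix game in which the row player and the column player maximize, respectively,
$$\begin{pmatrix}1&0&1\\0&2&0\\2&1&*\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}2&0&1\\0&1&2\\0&1&*\end{pmatrix}.$$
Its pattern satisfies c). By iterated strict dominance, the only equilibrium on the first two columns is the cell $(2,2)$, and the only one on the first two rows is the cell $(1,1)$. Each of these cells lies in both subgames, so the constrained game has no equilibrium.

## References

[1] J. Amilhastre, M. C. Vilarem and P. Janssen, Complexity of minimum biclique cover and minimum biclique decomposition for bipartite domino-free graphs, *Discrete Appl. Math.* **86** (1998), 125–144.

[2] N. Apollonio, M. Caramia and P. G. Franciosa, On the Galois lattice of bipartite distance hereditary graphs, arXiv:1406.0154.

[3] H.-J. Bandelt and H. M. Mulder, Distance-hereditary graphs, *J. Combin. Theory Ser. B* **41** (1986), 182–208.

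[4] O. Bueno, C. Calderón and J. Cotrina, A note on coupled constraint Nash games, arXiv:2201.04262.

[5] G. Debreu, A social equilibrium existence theorem, *Proc. Nat. Acad. Sci. U.S.A.* **38** (1952), 886–893.

[6] D. I. Duca and E. Duca, Parametrized saddle points, *Acta Math. Vietnam.* **35** (2010), 411–425.

[7] D. I. Duca and L. Lupşa, Saddle points with respect to a set, *Bul. Acad. Ştiinţe Repub. Mold. Mat.* (2011), no. 2, 70–80.

[8] K. Fan, Minimax theorems, *Proc. Nat. Acad. Sci. U.S.A.* **39** (1953), 42–47.

[9] P. Jordan and M. Kamgarpour, Nash equilibria in games with playerwise concave coupling constraints: existence and computation, arXiv:2509.14032.

[10] H. Kneser, Sur un théorème fondamental de la théorie des jeux, *C. R. Acad. Sci. Paris* **234** (1952), 2418–2420.

[11] J. von Neumann, Zur Theorie der Gesellschaftsspiele, *Math. Ann.* **100** (1928), 295–320.

[12] S. A. Orlovskii, Matrix games with forbidden situations, *USSR Comput. Math. Math. Phys.* **11** (3) (1971), 101–112.

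[13] S. A. Orlovskii, Infinite two-person games with prohibited situations, *USSR Comput. Math. Math. Phys.* **13** (3) (1973), 311–319.

[14] W. Połowczuk and T. Radzik, Equilibria in constrained concave bimatrix games, *Appl. Math. (Warsaw)* **40** (2013), 167–182.

[15] J. B. Rosen, Existence and uniqueness of equilibrium points for concave $n$-person games, *Econometrica* **33** (1965), 520–534.

[16] M. Sion, On general minimax theorems, *Pacific J. Math.* **8** (1958), 171–176.

[17] H. Tuy, Minimax theorems revisited, *Acta Math. Vietnam.* **29** (2004), 217–229.

[18] N. N. Vorob'ev and I. V. Romanovskii, Games with forbidden situations (in Russian), *Vestnik Leningrad. Univ.* (1959), no. 7.

[19] D. W. Walkup and R. J.-B. Wets, A Lipschitzian characterization of convex polyhedra, *Proc. Amer. Math. Soc.* **23** (1969), 167–173.
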